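# Learning to Hire Teams Whose Members Interact

Claude

*Autonomous unpublished manuscript*

## Abstract

How many tests does a recruiter need when the performance of a worker depends on who else is hired? We study a recruiter who fills $k$ of $n$ slots, each with one of $m$ options. Work is done by crews of $r$ members. A team's value is the average of its crews' unknown means, which are arbitrary numbers in $[0,1]$. A test gives a noisy observation of one crew, together with side-observations along a known graph $G$ on the options. For every fixed $r\ge2$, every $G$, all $r\le k\le n$ with $nm\ge 2k$, and all small enough $\epsilon$, we show that the worst-case budget for hiring an $\epsilon$-optimal team with probability $0.9$ is

$$\frac{n\,\gamma(G)}{\epsilon^2}+\Big(\frac nk\Big)^{r}\gamma(G^{\Box r})\,\frac{\min\{k,\epsilon^{-2}\}}{\epsilon^2},$$

up to factors polylogarithmic in $nm$. Here $\gamma$ is the domination number and $G^{\Box r}$ is the Cartesian power. Without adaptivity, the minimum is replaced by $k$. Our algorithm learns the interactions on a small pilot and then interviews each remaining slot once. Its analysis also gives a fully tolerant tester for large independent sets with nearly optimal sample complexity.

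## 1 Introduction

People who do well alone do not always do well together. A recruiter who cares about joint work has to test workers in combination, and there are far more combinations than workers.

**Hiring from tests.** Singla, Horvitz, Kohli and Krause (2015) cast team hiring as best action selection. With $N$ workers and $M$ tasks they hire a near-optimal team using $\tilde O(NM/\epsilon^2)$ tests, and side-observations reduce $NM$ to a domination number. In their model a worker's performance does not depend on the rest of the team. They name coordination costs, collaborative competency and diminishing returns as directions for further work.

**Crews and the team.** We let performance be an arbitrary bounded function of a crew of $r$ worker–task pairs, and we score a team by its average crew. A crew's mean can reflect synergy, poor communication or redundant skills. We assume no low rank, smoothness or submodularity.

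**The cost of interactions.** Suppose each of $M$ tasks receives one of $N\ge 2$ workers, and there are no side-observations. For fixed $r\geq 2$ and small $\epsilon$, the best non-adaptive design needs $\tilde\Theta(N^rM/\epsilon^2)$ tests. The best adaptive algorithm needs

$$\tilde\Theta\Big(\frac{NM}{\epsilon^2}+\frac{N^r\min\{M,\epsilon^{-2}\}}{\epsilon^2}\Big).$$

Interactions therefore add a setup cost that stops growing with the project. Once $M\ge N^{r-1}/\epsilon^2$, arbitrary interactions fit within the budget for independent workers, up to logarithms.

**Our contributions**, for fixed $r$, constant confidence and up to polylogarithmic factors, are these:

- We give an algorithm that attains the budget in the abstract for every team size and every side-observation graph on the options (Theorem 2).
- We prove a matching lower bound against all adaptive algorithms, when $nm\ge2k$ and $\epsilon$ is small (Theorem 5).
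- Under the same conditions we determine the non-adaptive budget (Theorems 1 and 4).
- We show that $\tilde O(\rho^3/\epsilon^2)$ random vertices suffice to estimate, within $\epsilon\le\rho^2/2$, a graph's distance from having an independent set on a $\rho$ fraction of its vertices (Corollary 1).

Our bounds count tests. The algorithm includes an exhaustive search that takes time $\exp(\tilde O(\epsilon^{-2}))$.

## 2 Related Work

**Best action selection and side-observations.** Budgets for objectives that decompose over arms are well understood (Even-Dar, Mannor and Mansour 2006; Zhou, Chen and Li 2014). Side-observation graphs are due to Mannor and Shamir (2011). Chen, He and Zhang (2023) and Russo, Song and Pacchiano (2025) study them for selecting a single arm. We pass from domination to packing in our lower bounds, following Alon et al. (2015) and Chen et al. (2021).

**Dense constraint satisfaction.** With $k=n$ and no noise, our problem is dense Max-$r$-CSP. Solving a sample and extending the solution goes back to Goldreich, Goldwasser and Ron (1998). Our extension step builds on the random-order greedy algorithm of Mathieu and Schudy (2008) and its sampled version by Yaroslavtsev (2014), which runs in time $O(nm^4/\epsilon^2)+2^{O(\epsilon^{-2}\log m)}$. Recent work shows that $O(\epsilon^{-2})$ sampled variables determine the optimum of Max-Cut (Bender and Krauthgamer 2026; He 2026) and of CSPs with fixed arity and alphabet (Bei and Wu 2026). We claim no novelty for that case. We need to construct a solution, with the right dependence on $m$, when only a vanishing fraction of the slots may be filled. For this we add a moving price, a device from online allocation (Agrawal and Devanur 2015).

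**Testing independent sets.** The sample complexity of non-tolerant testing is $\tilde\Theta(\rho^3/\epsilon^2)$ (Feige, Langberg and Schechtman 2004; Blais and Seth 2023). Seth (2025) attains this bound when the two distance thresholds differ by a polylogarithmic factor, and leaves full tolerance open. General distance estimators have polynomial bounds (Fiat and Ron 2021; Carenini and Seth 2026).

**Detection with queries.** Huleihel, Mazumdar and Pal (2021) study the detection of a planted dense subgraph with fixed edge densities. Their bounds have the shape of our second term for $r=2$, $m=1$ and large $k$. He (2026) proves a cubic adaptive lower bound for estimating Max-Cut. We need a bound that is uniform in signal strength and observation noise, and we prove one directly (Lemma 5).

## 3 Problem Statement

**Slots, options and crews.** An *action* is a pair of a slot in $[n]$ and an option in $[m]$. A *selection* is a set of actions with distinct slots. Fix $2\le r\le k\le n$. A *crew* is a selection of size $r$, and a *team* is a selection of size $k$. The model has two readings:

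- Slots are tasks, options are workers, and $k=n$. Each task gets a worker, as in Singla et al. (2015).
- Slots are applicants and options are roles. We hire $k$ applicants and give each a role.

Each crew $e$ has an unknown performance distribution on $[0,1]$ with mean $\mu(e)$.

**Side-observation model.** The options are the vertices of a known undirected graph $G$. This is the worker graph in the first reading and the task graph in the second. A *test* of a crew returns a sample for that crew, and a sample for every crew obtained by replacing one option with a neighbor in $G$. All samples are independent. There are no side-observations between different slots.

**The objective.** For a selection $T$ with $|T|\ge r$, let $F(T)$ be the average of $\mu(e)$ over the crews $e\subseteq T$. Let $\mathrm{OPT}$ be the largest value of a team. An algorithm is *$\epsilon$-PAC with budget $B$* if, on every instance, it makes at most $B$ tests and with probability at least $0.9$ outputs a team with $F(T)\ge\mathrm{OPT}-\epsilon$. It is *non-adaptive* if its choice of tests does not depend on the observations. This is a guarantee on the average crew, whereas Singla et al. ask for a guarantee on each task.

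**Notation.** Put $\rho=k/n$, $L=\ln(2nm)$, $\gamma_1=\gamma(G)$ and $\gamma_r=\gamma(G^{\Box r})$. For $0<\epsilon\le1$, let

$$\mathcal B=\frac{n\gamma_1}{\epsilon^2}+\frac{\gamma_r}{\rho^r}\cdot\frac{\min\{k,\epsilon^{-2}\}}{\epsilon^2}.$$

The letters $C$ and $c$ denote positive constants that depend only on $r$ and may change between lines.

## 4 Algorithms for Budgeted Hiring

### 4.1 Overview of the approach

We order the slots at random and find a nearly best selection on a short prefix, called the pilot. We then interview the other slots one at a time, testing each with members already hired.

The current members have an average interview score close to the current value. We show that the slots still to come offer equally good scores in the same proportion, however the members were chosen. The selection can therefore grow without losing much value. A price keeps the hiring rate at $\rho$.

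### 4.2 Exploiting the side-observation graph

The crews on $r$ fixed slots are the vertices of $G^{\Box r}$, and a test observes a closed neighborhood. So $\gamma_r$ tests observe all $m^r$ of them. Likewise, for $r-1$ fixed actions and one further slot, $\gamma_1$ tests observe all $m$ completions. In both cases we keep one sample per crew. Using greedy dominating sets in place of minimum ones costs a further factor $O(L)$.

### 4.3 Interview scores

For a selection $T$ of size $t\ge r$ and an action $a$, define

$$h_T(a)=\binom t{r-1}^{-1}\sum_{e\subseteq T,\ |e|=r-1}\mu(e\cup\{a\}),\qquad g_T(v)=\max_{j\in[m]}h_T(v,j).$$

A term is read as $0$ if $e$ already uses the slot of $a$. Counting crews gives

$$\sum_{a\in T}h_T(a)=(t-r+1)F(T),\tag{1}$$

and, when the slot of $a$ is unused in $T$,

$$F(T\cup\{a\})=F(T)+\frac r{t+1}\big(h_T(a)-F(T)\big).\tag{2}$$

### 4.4 Algorithm PILOT

> **Input:** a set $P$ of $p$ slots, a size $s$ with $r\le s\le p$, and an accuracy $\alpha\in(0,1]$.
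>
> 1. Put $\pi=\binom sr/\binom pr$.
> 2. Repeat $\lceil CsL/(\pi\alpha^2)\rceil$ times: draw a uniformly random $r$-subset of $P$ and observe every crew on it.
> 3. Output the selection of size $s$ on $P$ whose crews have the largest sum of observations.

### 4.5 Algorithm GROW

> **Input:** a uniformly random order of the slots, and a selection $T$ of size $s$ on the first $p$ slots.
>
> 1. Put $\eta=\sqrt{(2r+4)/s}$.
> 2. For $i=p,\dots,n-1$, let $v$ be slot number $i+1$ and do the following.
>    - Set the price $\theta=\eta(|T|-\rho i)$.
>    - Repeat $\lceil2L/\eta^2\rceil$ times: draw a uniformly random $(r-1)$-subset of $T$ and observe its $m$ completions at $v$. Let $\hat h(v,j)$ be the average for option $j$.
>    - Let $j$ maximize $\hat h(v,j)$. If $\hat h(v,j)\ge\theta$, add $(v,j)$ to $T$.
> 3. Output a uniformly random $k$-subset of $T$.

## 5 Performance Analysis

We use the following consequence of Bernstein's inequality. Take $K$ functions, each bounded by $a$ in absolute value and with variance at most $v$. For a sample of size $t$,

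$$\mathbb E\max|\text{sample mean}-\text{mean}|\le C\Big(\sqrt{v\ln(2K)/t}+a\ln(2K)/t\Big).\tag{3}$$

This also holds for sampling without replacement (Hoeffding 1963, Theorem 4).

### 5.1 Performance bounds for PILOT

**Theorem 1.** *PILOT is non-adaptive and uses at most $C\gamma_r(p/s)^rsL/\alpha^2$ tests. In expectation its output is within $\alpha$ of the best selection of size $s$ on $P$. With $P=[n]$, $s=k$ and $\alpha=\epsilon/10$, it is $\epsilon$-PAC with budget $CL\gamma_r\rho^{-r}k/\epsilon^2$.*

*Proof.* One repetition adds to the sum for $T$ a variable in $[0,1]$ with mean $\pi F(T)$ and variance at most $\pi$. There are at most $(nm)^s$ selections. By (3), the normalized sums estimate all values $F(T)$ with expected maximum error at most $\alpha/2$. The budget follows from $\pi\ge c(s/p)^r$, and the last claim follows from Markov's inequality. ∎

### 5.2 Performance bounds for GROW

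For $g:[n]\to[0,1]$ and a nonempty set $P$ of slots, let

$$\mathrm{top}_P(g)=\min_{\theta\in\mathbb R}\Big\{\theta+\frac1{\rho|P|}\sum_{v\in P}(g(v)-\theta)_+\Big\}.\tag{4}$$

This is the formula of Rockafellar and Uryasev (2000) for the mean of the top $\rho$ fraction of the values. The minimum is attained at the $\lceil\rho|P|\rceil$-th largest value of $g$ on $P$. The quantity lies in $[0,1]$ and is 1-Lipschitz in $g$ for the sup norm. Define

$$\Delta(P)=\max_T\big|\mathrm{top}_P(g_T)-\mathrm{top}_{[n]}(g_T)\big|,$$

where $T$ ranges over all selections of size at least $r$. We bound $\Delta$ by Maurey's sampling argument and Dudley's chaining.

**Lemma 1.** *If $P$ is a uniformly random set of $p\ge1$ slots, then $\mathbb E\,\Delta(P)\le CL^2/\sqrt{\rho p}$.*

*Proof.* Let $\mathcal H$ be the convex hull of the functions $a\mapsto\mu(e\cup\{a\})$, over selections $e$ of size $r-1$. Let $\mathcal G$ consist of the functions $v\mapsto\max_jh(v,j)$ with $h\in\mathcal H$. It contains every $g_T$.

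Given $h\in\mathcal H$ and $\alpha\in(0,1]$, sample $\lceil L/\alpha^2\rceil$ generators according to the weights of $h$. By Hoeffding's inequality and a union bound over the $nm$ actions, their average is uniformly within $\alpha$ of $h$ with positive probability. There are at most $(nm)^{r-1}$ generators. Hence $\mathcal G$ contains a sup-norm $\alpha$-net of size at most $\exp(CL^2/\alpha^2)$.

Put $u=\rho p$ and let $C_0$ be a large constant. We may assume $C_0L/\sqrt u\le1/2$, since $\Delta\le1$. Choose an integer $J\geq 1$ with $2^{-J}\in[C_0L/\sqrt u,\,2C_0L/\sqrt u]$, so that $J\le L$. Let $\mathcal G_0\subseteq\mathcal G$ be a $2^{-J}$-net with $\ln|\mathcal G_0|\le u/8$. Replacing $\mathcal G$ by $\mathcal G_0$ costs at most $2\cdot2^{-J}$.

For $g\in\mathcal G_0$, let $\theta_g$ be its $\min\{2k,n\}$-th largest value on $[n]$. Consider the event that, for every $g\in\mathcal G_0$, at least $u$ slots of $P$ have $g(v)\ge\theta_g$. It always holds if $2k\ge n$. Otherwise each count has mean at least $2u$, and by Chernoff's bound the event fails with probability at most $e^{u/8}e^{-u/4}\le C/\sqrt u$.

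On this event the minima in (4), for both $P$ and $[n]$, are attained at values of $g$ that are at least $\theta_g$. The two minima therefore differ by at most $\rho^{-1}$ times the largest difference between the mean on $P$ and the mean on $[n]$ over the class

$$\mathcal F=\{(g-g(v))_+:\ g\in\mathcal G_0,\ g(v)\ge\theta_g\}.$$

Every member of $\mathcal F$ is supported on at most $2k$ slots. For $1\le\ell\le J$, discretizing $g$ and the threshold gives a $2^{-\ell}$-net $\mathcal F_\ell\subseteq\mathcal F$ of size at most $\exp(CL^24^\ell)$. We may take $\mathcal F_J=\mathcal F$, and we put $\mathcal F_0=\{0\}$.

Write each $f\in\mathcal F$ as the sum of the differences between its successive approximations. A difference at level $\ell$ is bounded by $3\cdot2^{-\ell}$ and supported on at most $4k$ slots, so its variance is at most $36\rho4^{-\ell}$. By (3), the expected largest deviation divided by $\rho$ is at most

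$$C\sum_{\ell=1}^J\Big(\frac L{\sqrt u}+\frac{L^22^\ell}u\Big)\le\frac{CL^2}{\sqrt u}.\qquad∎$$

The next lemma says that any selection on the pilot can be grown to full size at almost no loss.

**Lemma 2.** *Let $s\ge8r+16$ and $|s-\rho p|<1$. Let the input $T_p$ of GROW be chosen in any way that, given the first $p$ slots, is independent of the order of the rest. Then GROW uses at most $Cn\gamma_1sL$ tests and outputs a team $T$ with*

$$\mathbb EF(T)\ge\mathbb EF(T_p)-CL^2/\sqrt s.$$

*Proof.* The number of tests is immediate. Let $P_i$ be the first $i$ slots and $T_i$ the selection after they are processed. Write

$$t=|T_i|,\quad F=F(T_i),\quad z=t-\rho i,\quad\theta=\eta z,\quad w=\frac r{t+1}.$$

*The hiring rate.* If $z\le0$ the next slot is accepted, and if $z>1/\eta$ it is rejected. By induction $-1<z\le1/\eta+1$, so $|z|\le2/\eta$. At $i=n$ the number $z=t-k$ is an integer, so $t\ge k$. The final random subset is thus well defined, and its expected value is $F(T_n)$.

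*Supply of good slots.* Let $\theta'\in[0,1]$ minimize (4) for $g_{T_i}$ on $P_i$. Keeping only the slots of $T_i$ and using (1),

$$\mathrm{top}_{P_i}(g_{T_i})\ge\theta'+\frac{(t-r+1)F-t\theta'}{\rho i}\ge F-\frac{|z|+r}{s-1}\ge F-\eta.$$

Given the past, the next slot $v$ is uniform in the complement $\bar P_i$. Put $\Delta_i=\Delta(P_i)+\Delta(\bar P_i)$. Applying (4) to $\bar P_i$ with threshold $\theta+\eta$ gives

$$\mathbb E\big[(g_{T_i}(v)-\theta-\eta)_+\mid\text{past}\big]\ge\rho\,(F-\theta-2\eta-\Delta_i).\tag{5}$$

*One interview.* Let $\chi$ indicate acceptance, and let $h$ be the true score of the empirically best option. By Hoeffding's inequality, all $m$ estimates are within $\eta$ of their means except with probability at most $n^{-2}\le\eta\rho$. When they are,

$$\chi(h-\theta)\ge\big(\max_j\hat h(v,j)-\theta\big)_+-\eta\chi\ge(g_{T_i}(v)-\theta-\eta)_+-\eta\chi.\tag{6}$$

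When they are not, the left side falls short of the right side by at most $2$.

*A potential.* Let $U(z,F)=zF-\eta z^2/2$ and $\Psi_i=F+wU(z,F)$. We have $|U|\le4/\eta$, and so $|\Psi_i-F|\le2\eta$. Mark values after the step with primes. By (2),

$$F'-F=w\chi(h-F),\qquad U(z',F)-U(z,F)=(\chi-\rho)(F-\theta)-\tfrac\eta2(\chi-\rho)^2.$$

The remaining change in the potential satisfies

$$|w'U(z',F')-wU(z',F)|\le w\chi\Big(\frac4{\eta(t+2)}+\frac{2w}\eta\Big)\le w\chi\eta.$$

Adding these and using $(\chi-\rho)^2\le\chi+\rho$, we get

$$\Psi_{i+1}-\Psi_i\ge w\big[\chi(h-\theta)-\rho(F-\theta)-2\eta\chi-\eta\rho\big].$$

Now substitute (6) and (5). The terms $\rho(F-\theta)$ cancel, which leaves

$$\mathbb E[\Psi_{i+1}-\Psi_i]\ge-\mathbb E\big[w\rho(5\eta+\Delta_i)+3\eta w\chi\big].$$

*Summation.* Since $t+1>\rho i$, we have $w\rho\le r/i$. Each acceptance raises $t$ by one, so the terms $w\chi$ sum to at most $r\ln n$. By Lemma 1, the total expected loss is at most

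$$C\eta L+CL^2\sum_{i=p}^{n-1}\frac1i\Big(\frac1{\sqrt{\rho i}}+\frac1{\sqrt{\rho(n-i)}}\Big).$$

Splitting at $i=n/2$ bounds the sum by $C/\sqrt{\rho p}+C/\sqrt k\le C/\sqrt s$. ∎

Let $V_p$ be the best value of a selection of size $\lfloor\rho p\rfloor$ on the first $p$ slots.

**Lemma 3.** *If $s=\lfloor\rho p\rfloor\ge r$, then $\mathbb E(\mathrm{OPT}-V_p)_+\le C/\sqrt s$.*

*Proof.* Fix an optimal team and let $S$ be its first $s$ members in the random order. Then $\mathbb EF(S)=\mathrm{OPT}$. Exchanging one member changes $F$ by at most $r/s$, so exposing the members one by one gives $\mathrm{Var}\,F(S)\le r^2/s$.

The number $Y$ of the team's slots in the pilot has mean at least $s$ and variance at most $s+1$. Replace the $(s-Y)_+$ members of $S$ that lie outside the pilot by actions on unused pilot slots. The expected cost is at most $r\sqrt{s+1}/s$. ∎

**Theorem 2.** *For every $G$, all $2\le r\le k\le n$ and all $\epsilon\in(0,1]$, there is an $\epsilon$-PAC algorithm with budget $CL^5\mathcal B$.*

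*Proof.* Let $s=\lceil CL^4/\epsilon^2\rceil$ with $C$ large. If $k\le s$, use Theorem 1.

Otherwise put $p=\lceil s/\rho\rceil$, so that $\lfloor\rho p\rfloor=s$ and $p/s\le2/\rho$. Run PILOT on the first $p$ slots with accuracy $\epsilon/20$, and then run GROW. By Theorem 1 and Lemmas 2 and 3, $\mathbb E[\mathrm{OPT}-F(T)]\le\epsilon/10$. Markov's inequality gives the PAC guarantee.

In both cases the budget is at most $C\gamma_r\rho^{-r}\min\{k,s\}L/\epsilon^2+Cn\gamma_1sL\le CL^5\mathcal B$. ∎

### 5.3 The pilot determines the optimum

Applying Lemma 2 across doubling scales removes the dependence on $n$.

**Theorem 3.** *If $\rho p\ge8r+16$, then $\mathbb E|V_p-\mathrm{OPT}|\le C\ln^2(2pm)/\sqrt{\rho p}$.*

*Proof.* Let $p_j=\min\{2^jp,n\}$ and $s_j=\lfloor\rho p_j\rfloor$. Condition on the set of the first $p_{j+1}$ slots, and regard it as an instance with team size $s_{j+1}$. Since $|s_j-s_{j+1}p_j/p_{j+1}|<1$, Lemma 2 applies to the best selection on the first $p_j$ slots. It gives

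$$\mathbb EV_{p_j}\le\mathbb EV_{p_{j+1}}+C\ln^2(2p_{j+1}m)/\sqrt{s_j}.$$

Summing until $p_j=n$ bounds $\mathbb EV_p-\mathrm{OPT}$. Conclude with Lemma 3 and the identity $|x|=x+2(-x)_+$. ∎

The distance of an $n$-vertex graph from a property is the least number of edge changes that achieve the property, divided by $n^2$.

**Corollary 1.** *Let $\rho n\ge2$ be an integer and $0<\epsilon\le\rho^2/2$. The subgraph induced by $O(\rho^3\epsilon^{-2}\ln^4(1/\epsilon))$ random vertices determines, within $\epsilon$ and with probability $0.9$, the distance from having an independent set of size $\rho n$.*

*Proof.* Take $m=1$ and $r=2$, and let $\mu$ indicate non-edges. The distance is $\binom k2(1-\mathrm{OPT})/n^2$. Substituting $V_p$ for $\mathrm{OPT}$ changes it by at most $\rho^2|V_p-\mathrm{OPT}|/2$. Apply Theorem 3 and Markov's inequality. If the stated sample size exceeds $n$, read the whole graph. ∎

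This gives a tolerant tester for any two thresholds, with sample size governed by their difference.

### 5.4 Lower bounds

In this section we assume $nm\ge2k$, which means that $m\ge2$ or $n\ge2k$. Some such condition is needed, since there is only one team when $m=1$ and $k=n$. We also assume $\epsilon\le\epsilon_0$, where $\epsilon_0>0$ depends only on $r$.

**Lemma 4.** *Every graph $H$ on $N$ vertices has a nonempty vertex set of size at least $c\gamma(H)/\ln(2N)$ that meets each closed neighborhood in at most $C\ln(2N)$ vertices.*

*Proof.* The fractional domination number $\gamma^*$ is at least $\gamma(H)/(1+\ln N)$ (Lovász 1975). By duality there are vertex weights with total $\gamma^*$ and weight at most $1$ on each closed neighborhood. If $\gamma^*\le16$, take a single vertex. Otherwise keep each vertex independently with probability equal to its weight. Chernoff's bounds give both properties with positive probability. ∎

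**Groups, parts and cells.** Form $k$ disjoint *groups* of $\nu=\lfloor n/k\rfloor$ slots. The *label* of an action in a group consists of the position of its slot in the group and its option. There are $q=\nu m\ge2$ labels.

Given an integer $1\le s\le k/r$, put $b=\lfloor k/(rs)\rfloor\ge k/(2rs)$. Assign $b$ distinct groups to each pair of a *part* $\ell\in[r]$ and an *index* $u\in[s]$.

Apply Lemma 4 to $G^{\Box r}$ to obtain $Q\subseteq[m]^r$. A *cell* is a tuple $\sigma=(\sigma_1,\dots,\sigma_r)$ of labels whose tuple of options lies in $Q$. The number of cells is

$$K=\nu^r|Q|\ge c\,\gamma_r\rho^{-r}/L.\tag{7}$$

A crew *lies in* $\sigma$ if it has one action in each part $\ell$, with label $\sigma_\ell$. Side-observations keep the slots fixed, so one test observes at most $CL$ crews that lie in cells.

For a team, let $N_\ell(\sigma_\ell,u)\le b$ count its members with part $\ell$, label $\sigma_\ell$ and index $u$. Put $N_\ell(\sigma_\ell)=\sum_uN_\ell(\sigma_\ell,u)$.

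**Theorem 4.** *If $nm\ge2k$ and $\epsilon\le\epsilon_0$, every non-adaptive $\epsilon$-PAC algorithm has budget at least $cL^{-2}\gamma_r\rho^{-r}k/\epsilon^2$.*

*Proof.* Take $s=\lfloor k/r\rfloor$, so that $b=1$. Fix a cell $\sigma$ and draw uniform signs $x_1,\dots,x_s$. A crew in $\sigma$ with index $u$ in part 1 is Bernoulli with mean $\frac12+20\epsilon x_u\binom kr/s^r$. All other crews are fair coins. Then

$$F(T)=\frac12+\frac{20\epsilon}s\sum_ux_uw_u,\qquad w_u=N_1(\sigma_1,u)\prod_{\ell\ge2}\frac{N_\ell(\sigma_\ell)}s\in[0,1].$$

Some team has $w_u=\mathbf 1\{x_u=1\}$ for all $u$. Hence $\mathbb E\,\mathrm{OPT}=\frac12+10\epsilon$, and no team loses more than $20\epsilon$. A PAC algorithm thus has expected loss at most $3\epsilon$, which gives $\sum_u\mathbb Ex_uw_u\ge7s/20$.

Let $t_u$ be the expected number of observations of crews in $\sigma$ with index $u$ in part 1. Pinsker's inequality gives $\mathbb Ex_uw_u\le C\epsilon\sqrt{t_u}$, and so $\sum_ut_u\ge cs/\epsilon^2$. For a non-adaptive algorithm these counts do not depend on the instance. We may therefore add the bounds for all $K$ cells, obtaining $CLB\ge cKs/\epsilon^2$. Now use (7). ∎

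An adaptive algorithm can leave a cell once it has ruled the cell out. The next lemma shows that ruling out a cell is expensive.

**Lemma 5.** *There is an absolute constant $c_0>0$ such that the following holds. Let $\Lambda,\tau\ge1$, $\kappa=c_0\Lambda^{-5}$, $s\ge\kappa^{-4}$ and $\beta=\sqrt{\Lambda/s}$. Let $\xi=\Theta+Z$, where $Z$ is an $s\times s$ standard Gaussian matrix. Under $\mathbb P_0$, let $\Theta=0$. Under $\mathbb P_1$, let $\Theta=\beta xy^\top$, where $x$ is uniform in $\{\pm1\}^s$, $y\sim N(0,I)$, and $x,y,Z$ are independent. A query to an entry returns that entry of $\xi$ plus fresh $N(0,\tau^2)$ noise.*

*For any adaptive procedure with at most $\kappa^4s^2\tau^2$ queries, the two laws of the transcript are within $1/10$ in total variation.*

*Proof.* We may fix the procedure's random seed. Constants in this proof are absolute, and $c_0$ is chosen small compared with them.

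*Step 1: removing $Z$.* Suppose entry $e$ has returned $o_1,\dots,o_j$. Replace its next answer $o$ by

$$\frac1{\tau^2+j+1}\Big(o-\frac{o_1+\dots+o_j}{\tau^2+j}\Big).$$

This change is invertible. Given $\Theta$ and the past, Gaussian conditioning shows that the new answer has law $N(\omega\Theta_e,\omega)$, where

$$\omega=\frac{\tau^2}{(\tau^2+j)(\tau^2+j+1)}\le\tau^{-2}.$$

These numbers sum to $1$ over $j\ge0$. Let $X_e$ be the sum of the new answers at $e$, and let $\Omega_e$ be the sum of their $\omega$'s. Then $\Omega_e\le1$ and $\sum_e\Omega_e\le\kappa^4s^2$. The likelihood ratio of $\Theta$ against $0$ is

$$\mathcal L_\Theta=\exp\Big(\sum_e\Theta_eX_e-\tfrac12\sum_e\Theta_e^2\Omega_e\Big).$$

Call a row or column *heavy* if its sum in $\Omega$ exceeds $\kappa^2s$, and *light* otherwise. At most $\kappa^2s$ rows and $\kappa^2s$ columns are heavy.

*Step 2: a good event.* Let $D=C\kappa s\ln(1/\kappa)$ and $\zeta=C\sqrt{D/s}$. We show that the following event $\mathcal E$ has $\mathbb P_0$-probability at least $1-e^{-\kappa s}$. Matrix norms are operator norms unless marked otherwise.

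1. The heavy–heavy and light–light blocks of $X$ have norm at most $\zeta\sqrt s$.
2. The Gram matrix of the heavy rows of $X$ is within $\zeta s$ of the diagonal matrix of their row sums in $\Omega$. The same holds for the heavy columns.

For fixed vectors $a,a'$, put $V=\sum_{u,v}a_u^2a_v'^2\Omega_{uv}$. For each $\lambda$, the process $\exp(\lambda a^\top Xa'-\lambda^2V/2)$ is a martingale over the queries. Hence, for fixed $V_0,D_0>0$,

$$\mathbb P_0\big(|a^\top Xa'|>\sqrt{2V_0D_0},\ V\le V_0\big)\le2e^{-D_0}.\tag{8}$$

Call a vector *sparse* if it has at most $\kappa s$ nonzero entries. Taking a $1/4$-net of the unit sphere on each sparse support uses $\exp(O(\kappa s\ln(1/\kappa)))$ points in all. Apply (8) to pairs of these points with $V_0=1$ and $D_0=D$. This bounds $|a^\top Xa'|$ by $C\sqrt D$ for all sparse unit vectors, which covers the heavy–heavy block.

Next let $a$ be a vertex of the cube $\{\|a\|_\infty\le(\kappa s)^{-1/2}\}$. Let $a'$ range over $1/2$-nets of the unit spheres on all supports. There are at most $20^s$ such pairs. Whenever $a'$ is supported on light columns, $V\le\kappa$. So (8) with $V_0=\kappa$ and $D_0=Cs$ bounds $|a^\top Xa'|$ by $C\sqrt{\kappa s}$, for all $a$ in the cube and all unit $a'$ on light columns. The transposed statement holds too.

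Now take unit vectors $a$ on light rows and $a'$ on light columns. Split each by the size of its entries into a sparse part and a part in the cube, $a=a_1+a_2$ and $a'=a_1'+a_2'$. Then

$$a^\top Xa'=a_1^\top Xa_1'+a_2^\top Xa'+a_1^\top Xa_2',$$

and each term has been bounded. This proves item 1.

For item 2, fix a unit vector $a$. Put $S_v=\sum_ua_uX_{uv}$ and $t_v=\sum_ua_u^2\Omega_{uv}\le1$. For $|\lambda|\le1/2$, a Gaussian integral shows that

$$\prod_v(1+\lambda t_v)^{-1/2}\exp\Big(\frac{\lambda S_v^2}{2(1+\lambda t_v)}\Big)$$

is a martingale with mean $1$. Except with probability $e^{-D}$, we therefore have $\sum_v\lambda S_v^2/(1+\lambda t_v)\le\lambda\sum_vt_v+2D$. Taking $\lambda=\pm\sqrt{D/s}$ gives

$$\Big|\sum_v(S_v^2-t_v)\Big|\le4\sqrt{Ds}.$$

The sum is the quadratic form in $a$ of $XX^\top$ minus the diagonal matrix of row sums. A union bound over the sparse nets, and the same argument for columns, prove item 2.

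*Step 3: the good event under $\mathbb P_1$.* Suppose $\sum_vy_v^4\le4s$. By Cauchy–Schwarz,

$$\sum_e\Theta_e^2\Omega_e\le2\beta^2s\cdot\kappa^2s\le\kappa s/2.$$

Since $\mathcal L_\Theta^2=\mathcal L_{2\Theta}\exp(\sum_e\Theta_e^2\Omega_e)$, we get $\mathbb E_0\mathcal L_\Theta^2\le e^{\kappa s/2}$. A second use of Cauchy–Schwarz shows that $\mathcal E$ fails with probability at most $e^{-\kappa s/4}$ given such a $\Theta$. A sixth-moment bound gives $\mathbb P(\sum_vy_v^4>4s)\le Cs^{-3}$. As $\kappa s\ge s^{3/4}$, we conclude that $\mathbb P_1(\mathcal E^c)\le Cs^{-3}$.

*Step 4: the posterior covariance.* Let $d_v$ be the column sums of $\Omega$. Put $W=\mathrm{diag}\big(1/(1+\beta^2d_v)\big)$ and $Y=\beta X$. Under $\mathbb P_1$, given the transcript and $x$, the vector $y$ has law $N(WY^\top x,W)$. Integrating out $y$ shows that the posterior of $x$ is proportional to $\exp(\frac12x^\top YWY^\top x)$.

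Work on $\mathcal E$ and write $Y=Y_1+Y_2+Y_3$. Here $Y_1$ is the block of heavy rows and light columns, $Y_2$ is the block of light rows and heavy columns, and $Y_3$ is the rest. We have the following facts.

- $\|Y_3\|\le\zeta\sqrt\Lambda$ by item 1, and $\|Y_1\|,\|Y_2\|\le\sqrt{2\Lambda}$ by item 2.
- $Y_1WY_2^\top=0$, because the two blocks use disjoint columns.
- $Y_1WY_1^\top$ is within $C(\zeta\Lambda+\kappa^2\Lambda^2)$ of a diagonal matrix. This uses both items and the bound $1-W_{vv}\le\Lambda\kappa^2$ on light columns.
- $\|Y_2WY_2^\top\|=\|W^{1/2}Y_2^\top Y_2W^{1/2}\|\le\frac\Lambda{1+\Lambda}+\zeta\Lambda$, by item 2 and $\beta^2d_v\le\Lambda$.

For small $c_0$ we have $C(\zeta\Lambda+\kappa^2\Lambda^2)\le\delta$, where $\delta=1/(8\Lambda)$. So $YWY^\top$ is within $\delta$ of $Y_2WY_2^\top$ plus a diagonal matrix. Diagonal terms do not affect a law on sign vectors. Removing the diagonal matrix and adding $\delta I$, we find that the posterior is proportional to $\exp(\frac12x^\top R^2x)$ for a symmetric $R$ with $R^2\preceq(1-\delta)I$.

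We now use the decomposition of Bauerschmidt and Bodineau (2019). Let $\phi=Rx+N(0,I)$. Given $\phi$, the coordinates of $x$ are independent, with mean vector $\tanh(R\phi)$. The density of $\phi$ is proportional to $\exp(-\frac12\|\phi\|^2+\sum_u\ln\cosh(R\phi)_u)$, and its negative logarithm has Hessian at least $\delta I$. The Brascamp–Lieb inequality then gives $\mathrm{Var}f(\phi)\le\delta^{-1}\mathbb E\|\nabla f\|^2$. For a unit vector $a$, the law of total variance yields $\mathrm{Var}(a^\top x)\le1+(1-\delta)/\delta=8\Lambda$.

The posterior of $x$ is symmetric. So on $\mathcal E$, the matrix $\Sigma=\mathbb E_1[xx^\top\mid\text{transcript}]$ has norm at most $8\Lambda$.

*Step 5: relative entropy.* Under $\mathbb P_1$, the next answer has density $f(z)=\mathbb E_1[e^{\Theta_ez-\omega\Theta_e^2/2}\mid\text{past}]$ with respect to $N(0,\omega)$. The derivative $(\ln f)'(z)$ is the posterior mean of $\Theta_e$ after seeing $z$. By the Gaussian log-Sobolev inequality, this query contributes at most $\frac\omega2\mathbb E_1[((\ln f)')^2\mid\text{past}]$ to the relative entropy.

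By conditional Jensen, we may replace each of these posterior means by the final one, which is the corresponding entry of $\hat\Theta=\beta^2\Sigma XW$. Since $\Omega_e\le1$, the chain rule gives

$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\tfrac12\mathbb E_1\|\hat\Theta\|_F^2.$$

Each $X_e-\Theta_e\Omega_e$ is a martingale with variance $\mathbb E_1\Omega_e$. Hence $\mathbb E_1\|X\|_F^2\le2\Lambda s+2\kappa^4s^2\le4\Lambda\kappa^4s^2$. By Step 4, the event $\mathcal E$ contributes at most $C\Lambda^5\kappa^4$. By conditional Jensen and Step 3, its complement contributes at most

$$\Lambda\,\mathbb E_1\big[\|y\|^2\mathbf 1_{\mathcal E^c}\big]\le C\Lambda s^{-1/2}\le C\Lambda\kappa^2.$$

Both terms are small when $c_0$ is small. Pinsker's inequality completes the proof. ∎

**Theorem 5.** *If $nm\ge2k$ and $\epsilon\le\epsilon_0$, every $\epsilon$-PAC algorithm has budget at least $cL^{-22}\mathcal B$. This holds for every $G$, even when all performance distributions are Bernoulli.*

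*Proof.* We treat the two terms of $\mathcal B$ in turn.

*The first term.* Apply Lemma 4 to $G$ to obtain $Q_1\subseteq[m]$. If $m\ge2$, add a vertex if necessary so that $|Q_1|\ge2$. An action is *eligible* if its slot is in a group and its option is in $Q_1$. Each group has $q_1=\nu|Q_1|\ge2$ eligible actions. Independently in each group, make one of them a *star*, uniformly at random.

Give each star a coin with mean $\frac12+20\epsilon$ and each other eligible action a fair coin. A crew of eligible actions flips the coin of a uniformly random member. All other crews return $0$. Thus $B$ tests can be simulated by $B'=CLB$ coin flips.

The team of stars has value $\frac12+20\epsilon$. A team with a fraction $f$ of stars has value at most $\frac12+20\epsilon f$. So an $\epsilon$-optimal team has $f\ge0.95$, and in at least $90\%$ of the groups its only member is the star. At most a tenth of the groups receive more than $t=10B'/k$ flips. Hence there is a group whose star is identified, with at most $t$ flips in that group, with probability at least $0.71$.

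Stop the algorithm if it asks for more flips in this group, and compare with the case in which all the group's coins are fair. As in Auer et al. (2002), Pinsker's and Jensen's inequalities bound the success probability by $1/q_1+C\epsilon\sqrt{t/q_1}$. Therefore $t\ge cq_1/\epsilon^2$, and

$$B\ge c\,n\gamma_1/(L^2\epsilon^2).\tag{9}$$

*The second term: instances.* Use the cells with $s=\lfloor\min\{k/r,\epsilon^{-2}\}\rfloor$. Let $\Lambda=C_1L$ for a large constant $C_1$, and define $\kappa$ and $\beta$ as in Lemma 5. Suppose first that $s\ge\kappa^{-4}$, so that $\beta\le1$. The parameter $\tau\ge1$ is fixed below.

Give each cell $\sigma$ an independent matrix $\xi^\sigma$. Under $\mathbb P_0$ all matrices have $\Theta=0$. Under $\mathbb P_\sigma$, only $\xi^\sigma$ has $\Theta=\beta xy^\top$. A crew in $\sigma$ with indices $u,v$ in parts 1 and 2 returns $1$ if $\xi^\sigma_{uv}+N(0,\tau^2)>0$, and $0$ otherwise. Crews outside the cells are fair coins.

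Let $\Phi$ be the normal distribution function and put $A^\sigma_{uv}=\tau(\Phi(\xi^\sigma_{uv}/\tau)-\frac12)$. Then

$$F(T)=\frac12+\frac1{\tau\binom kr}\sum_\sigma\ \prod_{\ell\ge3}N_\ell(\sigma_\ell)\sum_{u,v}N_1(\sigma_1,u)N_2(\sigma_2,v)A^\sigma_{uv}.$$

Split each $A^\sigma_{uv}$ into its mean given $\Theta$ and a centered remainder. This splits $F(T)-\frac12$ into a *signal* and a *noise*. The mean equals $\tau(\Phi(\Theta_{uv}/\sqrt{1+\tau^2})-\frac12)$, and it vanishes outside the planted cell.

*The noise.* Given $\Theta$, the remainders are independent and 1-sub-Gaussian, being 1-Lipschitz functions of standard Gaussians. Fix $\sigma_3,\dots,\sigma_r$. The remaining sum is bilinear in $N_1/b$ and $N_2/b$, which lie in the polytope

$$\Big\{w\in[0,1]^{qs}:\sum w\le2rs\Big\}.$$

This polytope has at most $(eq)^{2rs}$ vertices, and all are 0–1 vectors. A pair of vertices selects at most $(2rs)^2$ remainders. By a union bound over these pairs and over $\sigma_3,\dots,\sigma_r$, with probability $0.99$ all the bilinear sums are at most $Cb^2s\sqrt{sL}$ in absolute value. The weights $\prod_{\ell\ge3}N_\ell(\sigma_\ell)$ sum to at most $k^{r-2}$. So every team has noise at most $C\sqrt{L/s}/\tau$ in absolute value.

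*The signal.* Work under $\mathbb P_\sigma$. With probability $0.99$, at least $s/4$ indices have $x_u=1$, at least $s/4$ have $y_v\ge\frac12$, and $\|y\|^2\le2s$.

Build a team with one action from each group. In part 1 use label $\sigma_1$ exactly where $x_u=1$. In part 2 use label $\sigma_2$ exactly where $y_v\ge\frac12$. In each part $\ell\ge3$ use label $\sigma_\ell$ throughout. This team has signal at least $c_1\beta/\tau$, where $c_1$ depends only on $r$.

Conversely, the mean of $A^\sigma_{uv}$ is at most $\beta|y_v|$ in absolute value, and $\sum_vN_2(\sigma_2,v)|y_v|\le\sqrt{2kN_2(\sigma_2)}$ by Cauchy–Schwarz. So the signal of any team is at most

$$C\frac\beta\tau\sqrt{\min_\ell N_\ell(\sigma_\ell)/k}.$$

Set $\tau=c_1\beta/(4\epsilon)$. Since $\beta/\epsilon\ge\sqrt\Lambda$, a large $C_1$ ensures both that $\tau\ge1$ and that all noise terms are at most $\epsilon$ in absolute value. The team built above has signal at least $4\epsilon$, so every $\epsilon$-optimal team has signal at least $\epsilon$. It follows that $N_\ell(\sigma_\ell)\ge\alpha k$ for all $\ell$, where $\alpha>0$ depends only on $r$. We then say that the team *points to* $\sigma$. A team points to at most $\alpha^{-r}$ cells.

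*Adding over cells.* Put $t=\kappa^4s^2\tau^2\ge c\kappa^4s/\epsilon^2$. Let $\mathcal E_\sigma$ be the event that the output points to $\sigma$, or that the algorithm requests more than $t$ observations in $\sigma$. Then $\mathbb P_\sigma(\mathcal E_\sigma)\ge0.88$.

This event can be decided with at most $t$ queries to $\xi^\sigma$, by simulating all other crews. Lemma 5 gives $\mathbb P_0(\mathcal E_\sigma)\ge0.78$. Summing over cells,

$$0.78K\le\alpha^{-r}+CLB/t.\tag{10}$$

*Small $s$.* If $s<\kappa^{-4}$, use simpler instances. Under $\mathbb P_0$ all crews are fair coins. Under $\mathbb P_\sigma$ the crews in $\sigma$ have mean $\frac12+C\epsilon$, with $C$ large enough that $\mathrm{OPT}\ge\frac12+2\epsilon$. An $\epsilon$-optimal team has $\prod_\ell N_\ell(\sigma_\ell)\ge\binom kr/C$, so it again points to $\sigma$ for a suitable $\alpha$. By Pinsker's inequality, $t=c/\epsilon^2$ observations leave the two laws within $1/10$. So (10) holds again, with $t\ge c\kappa^4s/\epsilon^2$.

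*Conclusion.* If $K\ge2\alpha^{-r}$, then (7) and (10) give

$$B\ge\frac{cKt}L\ge\frac c{L^{22}}\cdot\frac{\gamma_r}{\rho^r}\cdot\frac{\min\{k,\epsilon^{-2}\}}{\epsilon^2}.$$

Together with (9), this proves the theorem. If $K<2\alpha^{-r}$, then (7) gives $\gamma_r\rho^{-r}\le CL$. The second term of $\mathcal B$ is then at most $CL$ times the first, and (9) suffices. ∎

## 6 Conclusions and Future Work

For crews of fixed size, we determined the worst-case budget for hiring a team of nearly optimal average value, with and without adaptivity. The bounds match up to polylogarithmic factors at constant confidence, when $nm\ge2k$ and $\epsilon$ is small. The adaptive budget consists of a pilot, governed by the domination number of a Cartesian power, and one interview per slot, governed by the domination number of the graph itself.

We have not optimized the logarithmic factors or the dependence on $r$. We allow side-observations among workers or among tasks, and the budget with both graphs at once remains open. So does the budget under hard workload limits, where a single price no longer controls feasibility.

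## References

- Agrawal, S., and Devanur, N. 2015. Fast algorithms for online stochastic convex programming. *SODA*.
- Alon, N., Cesa-Bianchi, N., Dekel, O., and Koren, T. 2015. Online learning with feedback graphs: Beyond bandits. arXiv:1502.07617.
- Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. 2002. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Bauerschmidt, R., and Bodineau, T. 2019. A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.*
- Bei, X., and Wu, W. 2026. The optimizer's windfall: Bounding hindsight gain under random restrictions. arXiv:2611.03468.
- Bender, I., and Krauthgamer, R. 2026. Optimal sample complexity for Max-Cut. arXiv:2611.03205.
- Blais, E., and Seth, C. 2023. Testing graph properties with the container method. *FOCS*.
- Carenini, G., and Seth, C. 2026. Testing implies distance estimation with polynomial loss. arXiv:2611.04276.
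- Chen, H., He, Y., and Zhang, C. 2023. On interpolating experts and multi-armed bandits. arXiv:2307.07264.
- Chen, H., Huang, Z., Li, S., and Zhang, C. 2021. Understanding bandits with graph feedback. arXiv:2105.14260.
- Even-Dar, E., Mannor, S., and Mansour, Y. 2006. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*.
- Feige, U., Langberg, M., and Schechtman, G. 2004. Graphs with tiny vector chromatic numbers and huge chromatic numbers. *SIAM J. Comput.*
- Fiat, N., and Ron, D. 2021. On efficient distance approximation for graph properties. *SODA*.
- Goldreich, O., Goldwasser, S., and Ron, D. 1998. Property testing and its connection to learning and approximation. *JACM*.
- He, S. 2026. Testing MAX-CUT in the adjacency matrix model: Tight non-adaptive bounds and a cubic adaptive lower bound. arXiv:2611.00682.
- Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *JASA*.
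- Huleihel, W., Mazumdar, A., and Pal, S. 2021. Random subgraph detection using queries. arXiv:2110.00744.
- Lovász, L. 1975. On the ratio of optimal integral and fractional covers. *Discrete Math.*
- Mannor, S., and Shamir, O. 2011. From bandits to experts: On the value of side-observations. *NIPS*.
- Mathieu, C., and Schudy, W. 2008. Yet another algorithm for dense Max Cut: Go greedy. *SODA*.
- Rockafellar, R. T., and Uryasev, S. 2000. Optimization of conditional value-at-risk. *J. Risk*.
- Russo, A., Song, Y., and Pacchiano, A. 2025. Pure exploration with feedback graphs. arXiv:2503.07824.
- Seth, C. 2025. A tolerant independent set tester. arXiv:2503.21441.
- Singla, A., Horvitz, E., Kohli, P., and Krause, A. 2015. Learning to hire teams. arXiv:1508.02823.
- Yaroslavtsev, G. 2014. Going for speed: Sublinear algorithms for dense r-CSPs. arXiv:1407.7887.
- Zhou, Y., Chen, X., and Li, J. 2014. Optimal PAC multiple arm identification with applications to crowdsourcing. *ICML*.
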